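# Computational complexity of Schrödinger potential evaluation for Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Schrödinger bridge from standard Gaussian noise to a Gaussian mixture. The reference process is a fixed Brownian motion or isotropic Ornstein-Uhlenbeck process, the horizon is fixed, and the dimension and the number of components are part of the input. We prove that evaluating the log-potential or the initial drift at a prescribed point with additive error one is PSPACE-complete. This holds even for equal weights, diagonal covariances, and polynomially bounded integer means and standard deviations. For weights given in binary, computing the optimal control cost or the 2-Wasserstein distance with exponentially small error is also PSPACE-complete. Finally, ReLU log-potentials of size polynomial in the size of the mixture and in $\log(1/\delta)$ can always reach terminal KL-divergence $\delta$ if and only if $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$. Each lower bound uses either points in the tails or exponentially small errors. The proofs embed interactive proof systems into the tails of a transport problem.

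## 1 Introduction

A Schrödinger bridge steers a reference diffusion from an initial law to a target $\rho$ at the smallest entropic cost. In generative modelling, the initial density is usually the standard Gaussian density $\gamma$ on $\mathbb R^d$. The bridge is a Doob transform of the reference process, determined by one function $\psi^*$ called the log-potential [Dai Pra, 1991]. If $\mathsf q$ is the reference transition density over $[0,T]$, then a candidate log-potential $\psi$ generates the coupling and the terminal density

$$
\pi^\psi(x,y)=\frac{\gamma(x)\,\mathsf q(y\,|\,x)\,e^{\psi(y)}}{\mathcal T_Te^\psi(x)},\qquad \rho^\psi(y)=\int\pi^\psi(x,y)\,\mathrm dx, \tag{1}
$$

where $\mathcal T_Te^\psi(x)=\int \mathsf q(y\,|\,x)e^{\psi(y)}\mathrm dy$.

Puchkin et al. [2025] analysed the maximum likelihood estimator over a class $\Psi$ with $D$ parameters. For a long horizon, and up to logarithms and problem-dependent factors, their bound on its KL-risk with $n$ observations has the form

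$$
\inf_{\psi\in\Psi}\mathsf{KL}(\rho,\rho^\psi)+\frac Dn .
$$

They left the first term open and found $\psi^*$ explicitly for a Gaussian target. The value of such a bound depends on a basic question: does a simple target have a simple potential?

Gaussian mixtures are the first case to examine. Their densities and their scores at all noise levels are explicit, and each component has an explicit bridge. One could expect the potential of the mixture to be explicit too, or at worst to require a high-dimensional integral. We show that it can encode any computation performed in polynomial space.

**Contribution.** The results below concern a standard Gaussian source and mixtures with diagonal covariances, with the dimension and the number of components allowed to grow.

- At every fixed horizon, evaluating the log-potential or the initial drift at a prescribed point with error one is PSPACE-complete. With exponentially small error, the optimal cost is PSPACE-complete, and the log-potential is hard even at a random point drawn from the target (Theorem 1).
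- Computing $W_2^2(\gamma,\rho)$ with exponentially small error is PSPACE-complete, and evaluating the Brenier map at a prescribed point is PSPACE-hard (Theorem 2). To our knowledge, the strongest earlier lower bound for two-marginal transport between succinctly described laws was #P-hardness.
- At a fixed horizon, networks of size polynomial in the size of the mixture and in $\log(1/\delta)$ achieve approximation error $\delta$ for all such mixtures if and only if $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$ (Theorem 3).

**Paper structure.** Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 contains the results, and Section 5 explains the reduction. Complete proofs are in the appendices.

## 2 Related work

**Approximation of potentials.** Korotin et al. [2024] proved that Gaussian mixture potentials are universal approximators for compactly supported marginals. For Gaussian mixture marginals, Huang [2026] obtained the rate $J^{-1/d}\log^2J$ with $J$ components. Patarusau et al. [2026] considered targets near a low-dimensional subspace. For a sufficiently long horizon and a bounded potential, they constructed networks with $\mathrm{polylog}(1/\delta)$ weights, where the exponent grows with the dimension of the subspace. Theorem 3 is a lower bound for this type of approximation at a fixed horizon.

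**Bridges between Gaussian mixtures.** The Gaussian case has a closed form [Bunne et al., 2023]. For mixtures, a common substitute is to couple the labels and join pairs of components by Gaussian plans or bridges [Delon and Desolneux, 2020, Ganguly et al., 2026]. Huang [2026] quantified the resulting loss. Our theorems show that, in the worst case, no polynomial-time correction makes these constructions exact unless $\mathsf P=\mathsf{PSPACE}$.

**Hardness of optimal transport.** The closest results are those of Taşkesen et al. [2021, 2022]. They proved #P-hardness of high-precision transport between a uniform measure on a cube, or a discrete product measure, and a two-point measure. In those instances the difficulty lies in a single volume or sum. Altschuler and Boix-Adserà [2020] studied problems with many marginals. Divol et al. [2022] derived hardness of estimating an unknown transport map from samples under a lattice assumption. Here there are two marginals, and both are known exactly.

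**Borrowed techniques.** We use the theorem $\mathsf{IP}=\mathsf{PSPACE}$ [Lund et al., 1992, Shamir, 1992], viewed as a statement about games against nature [Papadimitriou, 1985]. The link between convex envelopes and controlled martingales is classical (see Oberman [2007]), and recursion (9) uses a barycentric cost in the sense of Gozlan et al. [2017]. Our clock coordinate imitates the clock register of Kitaev et al. [2002]. The reduction to random points uses polynomial extrapolation, as for Gaussian permanents [Aaronson and Arkhipov, 2013]. Lemma C.1 adapts a monotonicity argument used by Colombo and Fathi [2021]. The convergence of Sinkhorn's algorithm in Lemma C.2 follows the argument of Chiarini et al. [2024].

## 3 Preliminaries and notations

**Reference process.** We consider $\mathrm dX_t^0=-bX_t^0\,\mathrm dt+\mathrm dW_t$ with $b\geqslant0$. Then $\mathsf q(\cdot\,|\,x)$ is the density of $\mathcal N(e^{-bT}x,\sigma_T^2I_d)$, where $\sigma_T^2=(1-e^{-2bT})/(2b)$, and $\sigma_T^2=T$ if $b=0$. Put $\beta=e^{-bT}/\sigma_T^2$.

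We call $\psi$ admissible if $\mathcal T_Te^\psi$ is finite everywhere. For such $\psi$, define finite convex functions $f$ and $g$ by

$$
e^{\beta f(x)}=\int e^{\beta\langle x,y\rangle+\psi(y)-\|y\|^2/(2\sigma_T^2)}\mathrm dy,\qquad e^{\beta g(y)}=\int e^{\beta\langle x,y\rangle-\beta f(x)}\gamma(x)\,\mathrm dx .
$$

Substitution into (1) gives

$$
\psi(y)=\log\rho^\psi(y)+\frac{\|y\|^2}{2\sigma_T^2}-\beta g(y),\qquad \nabla\log\mathcal T_Te^\psi(x)=\beta\big(\nabla f(x)-e^{-bT}x\big). \tag{2}
$$

The second expression is the drift added to the reference process at time zero.

**Dual pairs.** Let $\rho'$ be a probability density and $0<\beta<\infty$. We call $(f,g)$ a *$\beta$-pair for $\rho'$* if the function $e^{\beta(\langle x,y\rangle-f(x)-g(y))}$ has $\rho'$-integral one for every $x$ and $\gamma$-integral one for every $y$. Its coupling is

$$
\pi(x,y)=\gamma(x)\rho'(y)\,e^{\beta(\langle x,y\rangle-f(x)-g(y))}. \tag{3}
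$$

The functions defined above form a $\beta$-pair for $\rho^\psi$, with coupling $\pi^\psi$. Every Gaussian mixture $\rho$ has a $\beta$-pair, unique up to constants [Nutz, 2021, Theorem 4.2]. Through (2), it determines the log-potential $\psi^*$ with $\rho^{\psi^*}=\rho$ and the optimal coupling $\pi^*$.

An *$\infty$-pair* for a Gaussian mixture consists of the convex function $f$ whose gradient pushes $\gamma$ to the mixture [Brenier, 1991] and its Legendre transform $g$. Both are finite. Its coupling is the $W_2$-optimal plan, on which $f(x)+g(y)=\langle x,y\rangle$. For every $\beta\in(0,\infty]$ and $(X,Y)\sim\pi$, almost surely

$$
\nabla f(X)=\mathbb E[Y\,|\,X],\qquad \nabla g(Y)=\mathbb E[X\,|\,Y]. \tag{4}
$$

**Other notations.** TQBF is the PSPACE-complete language of true quantified Boolean formulas, encoded over $\{\pm1\}$. An approximation problem is PSPACE-hard if every oracle returning valid answers allows one to decide TQBF in polynomial time. It is PSPACE-complete if it can also be solved in polynomial space. The class $\mathsf{P/poly}$ consists of languages with Boolean circuits of polynomial size.

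We write $\|\cdot\|$ for the Euclidean norm and $\mathsf B(y,r)$ for a ball, and we identify densities with measures. The constant $C$ may change between lines. It is absolute in Appendix B and Lemma C.1, and may depend on $b$ and $T$ elsewhere.

## 4 Main results

**Assumption 1.** *The initial density is $\gamma$. The reference process is the one from Section 3, with fixed rational $b\geqslant0$ and $T>0$.*

**Assumption 2.** *The target is a mixture of size at most $m$, where $m\geqslant2$. This means that it is a mixture of at most $m$ Gaussian laws with diagonal covariances in dimension $d\leqslant m$. The coordinates of the means are integers in $[-m,m]$, the standard deviations are integers in $[1,m]$, and the weights are proportional to integers in $[1,2^m]$.*

Each of the following problems takes as input such a mixture and the number $m$ in unary.

- **Potential.** Given an integer point $y$ with $\|y\|\leqslant m$, find $\psi^*(y)-\psi^*(0)$ with error at most $1$.
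- **Drift.** Given a rational point $x$ with $\|x\|\leqslant m$, find $\nabla\log\mathcal T_Te^{\psi^*}(x)$ with error at most $1$.
- **Cost.** Find $\mathcal S(\rho)=\mathsf{KL}(\pi^*,\gamma\mathsf q)$ with error at most $2^{-m}$.

**Theorem 1.** *Grant Assumptions 1 and 2.*

*(a) The problems Potential, Drift and Cost are PSPACE-complete. The first two remain so for mixtures with equal weights.*

*(b) Consider an oracle that receives $m$, a mixture $\rho$ with equal weights, and a point $Y\sim\rho$ rounded to $2m$ binary places. Suppose that, for all large $m$, it returns $\psi^*(Y)-\psi^*(0)$ with error at most $2^{-m}$ with probability at least $1-1/m$. Then TQBF can be decided in randomized polynomial time with this oracle.*

Integrals of explicit functions over a high-dimensional cube can be approximated with a #P oracle. By Theorem 1, even such an oracle cannot evaluate $\psi^*$ in polynomial time unless $\mathsf P^{\#\mathsf P}=\mathsf{PSPACE}$. In contrast, the drift of a score-based diffusion model for the same target can be evaluated in polynomial time at every point, since the noised target is again a Gaussian mixture.

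The same construction works without noise.

**Theorem 2.** *Grant Assumption 2. Finding $W_2^2(\gamma,\rho)$ with error at most $2^{-m}$ is PSPACE-complete. Evaluating the Brenier map from $\gamma$ to $\rho$ at a given rational point $x$, $\|x\|\leqslant m$, with error at most $1$ is PSPACE-hard, even for equal weights.*

Here any subgradient of the Brenier potential counts as a value of the map.

We now return to approximation. Let $\mathsf{NN}(S)$ be the set of admissible functions $y\mapsto F(y,\|y\|^2)$, where $F$ is a feedforward ReLU network with at most $S$ weights and biases, each bounded by $2^S$ in absolute value. The depth is not otherwise restricted.

**Theorem 3.** *Grant Assumption 1. The following statements are equivalent.*

*(i) $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$.*

*(ii) There is $C$ such that, for every mixture $\rho$ of size at most $m$ and every $\delta\in(0,1)$, some $\psi\in\mathsf{NN}\big((m+\log(1/\delta))^C\big)$ satisfies $\mathsf{KL}(\rho,\rho^\psi)\leqslant\delta$.*

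*(iii) Statement (ii) holds for mixtures with equal weights and $\delta=e^{-m}$.*

Statement (i) would collapse PSPACE into the polynomial hierarchy and is widely believed to be false. The networks in (ii) may depend on $\rho$ in an arbitrary way, and they only have to fit the terminal law. Hence the obstruction does not depend on the training procedure. Unless (i) holds, there is no $C$ for which an estimator with values in $\mathsf{NN}((m+\log n)^C)$ attains the KL-risk $(m+\log n)^C/n$ for all mixtures and all sample sizes $n$.

The oracle inequality of Puchkin et al. [2025] requires $bT$ to exceed the logarithms of the dimension and of the variance proxy. Our instances violate this condition. A horizon of logarithmic order is also what makes evaluation easy.

**Proposition 1.** *Grant Assumption 2, fix a rational $b>0$, and let the horizon be a positive integer $T(m)$ computable in time polynomial in $m$. If $bT(m)\leqslant0.01\log m$ for large $m$, then Potential is PSPACE-hard. There is an absolute constant $C_0$ such that, if $bT(m)\geqslant C_0\log m$, then $\log(\rho(y)/\rho(0))+\|y\|^2/(2\sigma_T^2)$ solves Potential for all large $m$.*

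These results have three limitations. First, hardness at constant error uses points far in the tails, while hardness of averaged quantities uses exponentially small error. In particular, the statistical consequence of Theorem 3 concerns exponentially large $n$, and we prove nothing about typical points at inverse polynomial error. Second, the number of components and their condition numbers grow with $m$. Third, we do not show that the Brenier map can be evaluated in polynomial space.

## 5 Proof sketch of Theorem 1

All lower bounds follow from one statement, which is uniform in the noise level and stable under small changes of the target. The exponents are not optimized.

**Proposition 2.** *There is a polynomial $K_0(\ell)\geqslant\ell$ with the following property. For all integers $\ell\geqslant1$ and $K\geqslant K_0(\ell)$, one can construct in time polynomial in $K$:*

- *a mixture $\rho\geqslant0.9\gamma$ with equal weights, of size at most $K^{71}$, in dimension $d\leqslant K$;*
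- *an affine map $w\mapsto y_w$ from $\{\pm1\}^\ell$ to integer points of norm at most $K^{30}$;*
- *a rational number $\Gamma$.*

*Let $\beta\in[1/K,\infty]$, and let $(f,g)$ be a $\beta$-pair for a density $\rho'$ with $\mathsf{TV}(\rho,\rho')\leqslant e^{-K^{23}}$. Then*

$$
g(y_w)-g(0)\ \begin{cases}\leqslant\Gamma-K^{25},& w\in\mathrm{TQBF},\\ \geqslant\Gamma+K^{25},& w\notin\mathrm{TQBF}.\end{cases} \tag{5}
$$

*Moreover, for $\bar y\in\{0,y_w\}$ and an absolute constant $C$,*

$$
|g(y)-g(\bar y)|+|\log\rho(y)|\leqslant CK^{22}\quad\text{whenever }\|y-\bar y\|\leqslant2K^{11}, \tag{6}
$$

$$
\Big|g(\bar y)-\max_{\|x\|\leqslant2K^{11}}\big(\langle x,\bar y\rangle-f(x)\big)\Big|\leqslant CK^{23}. \tag{7}
$$

The following description is informal. The proof is in Appendix B.

**Step 1: tails give a control problem.** A region of target mass about $e^{-r^2/2}$ must receive some Gaussian points of norm at most about $r$. Hence $g$ has slope at most about $r$ there. Since $g$ is convex, every law $\lambda$ with mean $\bar\lambda$ satisfies, approximately,

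$$
g(y)\leqslant r\,\|y-\bar\lambda\|+\int g\,\mathrm d\lambda .
$$

This is a Bellman inequality for a controller who pays for drift and makes martingale moves for free. A matching lower bound holds because Gaussian points of norm smaller than $r$ are too numerous to be absorbed by regions of mass $e^{-r^2/2}$.

**Step 2: components prescribe a sequence of tests.** A very anisotropic Gaussian law pins a few coordinates and leaves the others free. We group such components into levels of increasing rarity and place the levels along a clock coordinate. Skipping a level is expensive, so the controller has to pass the tests in order.

**Step 3: martingales simulate an interactive proof.** A martingale that moves a coordinate from $0$ to $\pm1$ must toss a fair coin. A martingale that moves two coordinates from $0$ to $\pm1$ simultaneously may choose their product freely. These are the moves of the verifier and of the prover. A coordinate equal to $\pm1$ at two different times must keep its value, so the transcript can be checked afterwards, one clause at a time.

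**Step 4: the upper bound.** After truncation, Sinkhorn's algorithm reaches exponentially small error in polynomially many iterations. Its nested integrals can be evaluated recursively in polynomial space.

## A Proofs of the main results

Given $w\in\{\pm1\}^\ell$, we apply Proposition 2 with $K$ polynomial in $\ell$ and large in terms of $b$ and $T$. We set $m=K^{71}$. By (5), it suffices to find $g(y_w)-g(0)$ with error $\mathcal O(K^{24})$. We use the growth bounds of Lemma C.1 throughout.

### A.1 Proof of Theorem 1

**Step 1: the potential.** By (2),

$$
\beta\big(g(y_w)-g(0)\big)=\log\frac{\rho(y_w)}{\rho(0)}+\frac{\|y_w\|^2}{2\sigma_T^2}-\big(\psi^*(y_w)-\psi^*(0)\big).
$$

The first two terms on the right are computable in polynomial time. Hence one query decides whether $w\in\mathrm{TQBF}$.

**Step 2: the drift.** By (2), the oracle provides $\nabla f$ with error at most $1/\beta\leqslant K$. On $\mathsf B(0,2K^{11})$, the function $f$ has a Lipschitz constant polynomial in $K$.

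For $\bar y\in\{0,y_w\}$, run the projected subgradient method for the concave maximization in (7). After $j$ iterations, the averaged iterate is suboptimal by at most $\mathrm{poly}(K)/\sqrt j$ plus the gradient error times the diameter. Polynomially many iterations therefore give an $\mathcal O(K^{12})$-optimal point.

The difference of the values of $f$ at the two resulting points is the integral of a monotone directional derivative along a segment. A Riemann sum with polynomially many queries finds it with error $\mathcal O(K^{12})$. By (7), we obtain $g(y_w)-g(0)$ with error $\mathcal O(K^{23})$.

**Step 3: the cost.** Give each component of $\rho$ the integer weight $4^{K^{23}}$ and add one component of weight $1$. In this way we obtain two mixtures of size at most $m$,

$$
\rho^0=(1-h)\rho+h\,\mathcal N(0,I_d),\qquad \rho^1=(1-h)\rho+h\,\mathcal N(y_w,I_d),
$$

with a known $h\in[2^{-m},e^{-K^{23}}]$. Let $\psi^i$ and $(f^i,g^i)$ be their log-potentials and $\beta$-pairs. Proposition 2 applies to both pairs.

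For $i,j\in\{0,1\}$, the inequality $\mathsf{KL}(\pi^{\psi^i},\pi^{\psi^j})\geqslant0$ reads

$$
\mathcal S(\rho^i)\geqslant\int\psi^j\,\mathrm d\rho^i-\int\log\mathcal T_Te^{\psi^j}\,\mathrm d\gamma ,
$$

with equality if $i=j$. Consequently, $(\mathcal S(\rho^1)-\mathcal S(\rho^0))/h$ lies between the two numbers

$$
\mathbb E\big[\psi^i(y_w+Z)-\psi^i(Z)\big]=\frac{\|y_w\|^2}{2\sigma_T^2}-\beta\big(g^i(y_w)-g^i(0)\big)+\mathcal O(K^{22}),\qquad i=0,1,
$$

where $Z\sim\gamma$. On the event $\|Z\|\leqslant2K^{11}$ we used (2), (6) and $\rho/2\leqslant\rho^i\leqslant1$. Its complement contributes $o(1)$, by Lemma C.1. The two differences $g^i(y_w)-g^i(0)$ satisfy the same alternative in (5). Hence two queries decide $w$.

**Step 4: random points.** Draw $Z\sim\gamma$, and assume $\|Z\|\leqslant2K^{11}$, which fails with negligible probability. The function

$$
F(s)=\exp\big\{\beta g(Z+sy_w)-\beta g(0)\big\}
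$$

is the Laplace transform of a positive measure. It extends to an entire function with $|F(s)|\leqslant F(\operatorname{Re}s)$. By Lemma C.1, $|\log F|\leqslant P$ on $[-3,3]$ for an integer $P\geqslant K$ polynomial in $K$.

Put $D=10P$, $\varepsilon=D^{-3}K^{-30}$ and $s_i=i\varepsilon$ for $0\leqslant i\leqslant D$. The law of $Z+s_iy_w$ is within total variation distance $D^{-2}$ of $\gamma$, and $\gamma\leqslant2\rho$. Query the oracle at these points, regarding $\rho$ as a mixture of size at most $m'$, where $m'$ is a large polynomial in $K$. All answers are correct except with probability $(D+1)(D^{-2}+2/m')$, which is small. By (2), they give each $F(s_i)$ with relative error $\mathcal O(2^{-m'})$.

Evaluate the Lagrange interpolation polynomial at $s=1$. Cauchy's estimate on discs of radius $2$ bounds the interpolation remainder by $e^P2^{-D}$. The errors in the data contribute at most $C(D+1)\varepsilon^{-D}e^P2^{-m'}$. For a suitable polynomial $m'$, both are much smaller than $e^{-P}\leqslant F(1)$. Thus we find $g(Z+y_w)-g(0)$ with error $\mathcal O(1)$, and (6) completes the reduction.

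**Step 5: polynomial space.** Lemma C.2 evaluates $\log\pi^*$ with exponentially small error on any ball of polynomial radius. This solves Potential, because

$$
\psi^*(y)-\psi^*(0)=\log\pi^*(0,y)-\log\pi^*(0,0)+\|y\|^2/(2\sigma_T^2). \tag{8}
$$

For Drift and Cost, use

$$
\nabla f(x)=\frac1{\gamma(x)}\int y\,\pi^*(x,y)\,\mathrm dy,\qquad \mathcal S(\rho)=\int\pi^*\log\frac{\pi^*}{\gamma\mathsf q}.
$$

Both integrals can be truncated to cubes of polynomial size with exponentially small error. For the first, this follows from

$$
\mathbb E[e^{\pm Y_i}\,|\,X=x]=e^{\beta f(x\pm e_i/\beta)-\beta f(x)}\leqslant e^{\mathrm{poly}(m)}.
$$

For the second, it follows from the Gaussian tails of the marginals and the quadratic bound in Lemma C.2. Riemann sums on exponentially fine grids are then accumulated in polynomial space. □

### A.2 Proof of Theorem 2

Step 2 above uses only approximate subgradients of $f$ and (7). With $\beta=\infty$, it proves hardness of the Brenier map.

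For the distance, put

$$
\mathcal C(\rho)=\tfrac12\big(d+\mathbb E_\rho\|Y\|^2-W_2^2(\gamma,\rho)\big).
$$

By Kantorovich duality, $\mathcal C(\rho)$ is the minimum of $\int f\,\mathrm d\gamma+\int g\,\mathrm d\rho$ subject to $f(x)+g(y)\geqslant\langle x,y\rangle$. The $\infty$-pair attains it. For the mixtures from Step 3 and their $\infty$-pairs, $(\mathcal C(\rho^1)-\mathcal C(\rho^0))/h$ therefore lies between the numbers

$$
\mathbb E\big[g^i(y_w+Z)-g^i(Z)\big]=g^i(y_w)-g^i(0)+\mathcal O(K^{22}),\qquad i=0,1.
$$

Hardness follows from (5).

For membership, generate $\rho$ from a uniform point of $[0,1]^{d+1}$. The first coordinate selects the component, and the Gaussian quantile function is applied to the others. Replace the uniform point by the centre of its dyadic cell of side $2^{-p}$, and round the result to $p$ binary places. This moves the law by at most $m^C2^{-p/4}$ in $W_2$. Do the same for $\gamma$, with $p$ a large multiple of $m$.

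By Birkhoff's theorem, the resulting problem is a minimum-weight perfect matching problem. Its bipartite graph has $2^{\mathrm{poly}(m)}$ vertices and, after scaling, integer weights at most $2^{\mathrm{poly}(m)}$. Each weight is computable in polynomial space. Bipartite matching with weights polynomial in the number of vertices has uniform circuits of quasi-polynomial size and polylogarithmic depth [Fenner et al., 2016]. It is thus solvable in space polylogarithmic in the size of the graph, which is polynomial in $m$. □

### A.3 Proof of Theorem 3

Statement (ii) contains (iii).

**Step 1: (iii) implies (i).** The mixture in Proposition 2 does not depend on $w$. Let $\psi$ be a network of polynomial size with $\mathsf{KL}(\rho,\rho^\psi)\leqslant e^{-m}$. By Pinsker's inequality, Proposition 2 applies to the pair $(f,g)$ of $\psi$.

The set $\mathcal B=\{\rho^\psi/\rho\notin[1/2,2]\}$ satisfies $\rho(\mathcal B)\leqslant4e^{-K^{23}}$. Consider the shifts $u\in\mathsf B(0,1)$ for which $u$ or some $y_w+u$ belongs to $\mathcal B$. By (6), their volume is at most $4(2^\ell+1)e^{CK^{22}-K^{23}}$, which is less than the volume of $\mathsf B(0,1)$. Fix any other shift $u$. By (2) and (6), for all $w$ simultaneously,

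$$
\psi(y_w+u)-\psi(u)-\frac{\|y_w+u\|^2-\|u\|^2}{2\sigma_T^2}=-\beta\big(g(y_w)-g(0)\big)+\mathcal O(K^{22}).
$$

A network from $\mathsf{NN}(S)$ amplifies rounding errors at these inputs by at most $2^{\mathcal O(S^2)}\mathrm{poly}(m)$. We may thus round $u$, the weights and all intermediate values to polynomially many digits. This yields a Boolean circuit of size polynomial in $\ell$ that evaluates the left-hand side with error one. By (5), it decides TQBF on inputs of length $\ell$.

**Step 2: (i) implies (ii).** Normalize $\psi^*(0)=0$. By Lemma C.1, for some $P=\mathrm{poly}(m)$,

$$
|\psi^*(y)|\leqslant P(1+\|y\|^2),\qquad \|\nabla\psi^*(y)\|\leqslant P(1+\|y\|).
$$

Let $B\geqslant1$ be a large polynomial in $m+\log(1/\delta)$, and put $H=P(1+4B^2)$. By (8), Lemma C.2 and (i), a circuit of polynomial size computes $\psi^*(y)$ on $\mathsf B(0,2B)$, with error $\delta/8$, from polynomially many digits of $y$.

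A ReLU network simulates Boolean gates exactly. With steep ramp functions, it extracts the digits exactly outside a set $\mathcal E$ of volume $2^{-p}$, for any prescribed polynomial $p$. Clip its output to $[-H,H]$, call the result $F_0$, and set

$$
\psi(y)=F_0(y)-2H\big(\|y\|^2-B^2\big)_+ .
$$

This function is bounded above, hence admissible. It satisfies $\psi\leqslant\psi^*$ outside $\mathsf B(0,2B)$. The data processing inequality and Jensen's inequality give

$$
\mathsf{KL}(\rho,\rho^\psi)\leqslant\mathsf{KL}(\pi^*,\pi^\psi)\leqslant\mathbb E_\rho(\psi^*-\psi)+\log\mathbb E_\rho e^{\psi-\psi^*}.
$$

Since $\rho\leqslant1$, we have $\rho(\mathcal E)\leqslant2^{-p}$, and the right-hand side is at most

$$
\delta/4+(2H+e^{2H})2^{-p}+4H\,\mathbb E_\rho\big[\|Y\|^2;\|Y\|>B\big].
$$

Choosing first $B$ and then $p$ makes this smaller than $\delta$. □

### A.4 Proof of Proposition 1

We have $\beta=b/\sinh(bT)$. If $bT\leqslant0.01\log m$ and $m=K^{71}$, then $\beta\geqslant1/K$ for large $K$. Step 1 of Appendix A.1 then finds $g(y_w)-g(0)$ with error $\mathcal O(K)$.

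For the second claim, Lemma C.1 gives $|g(y)-g(0)|\leqslant m^C$ for $\|y\|\leqslant m$, with an absolute constant $C$. If $bT\geqslant(C+1)\log m$, then $\beta m^C\to0$, and the claim follows from (2). □

## B The hard mixture

A *test* is a set $\{z\in\mathbb R^k:z_I\in V\}$, where $I$ is a set of at most six coordinates and $V\subseteq\{-1,0,1\}^I$ has between $1$ and $64$ elements. It is a union of $|V|$ *flats* $\{z_I=v\}$. The choice $I=\varnothing$ gives $\mathbb R^k$.

Tests $S_N,\dots,S_1$ will be visited in the order of decreasing indices. Define $U_1=0$ and

$$
U_t(z)=\inf_\lambda\Big\{\|z-\bar\lambda\|_1+\int U_{t-1}\,\mathrm d\lambda\Big\},\qquad 2\leqslant t\leqslant N, \tag{9}
$$

where $\lambda$ ranges over finitely supported laws on $S_{t-1}$ and $\bar\lambda$ is the mean of $\lambda$.

Mixing laws shows that $U_t$ is convex. It is $1$-Lipschitz in $\|\cdot\|_1$, so its subgradients lie in $[-1,1]^k$. Every test contains a point of $\ell_1$-norm at most $6$. Taking point masses in (9), we obtain

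$$
0\leqslant U_t(z)\leqslant\|z\|_1+12N,\qquad U_t\leqslant U_{t-1}\ \text{ on }S_{t-1}. \tag{10}
$$

**Lemma B.1.** *In time polynomial in $\ell$, one can construct $k\geqslant\ell$ and tests $S_N,\dots,S_1$ with $S_N=S_1=\mathbb R^k$ such that the following holds for $w\in\{\pm1\}^\ell$ and $z_w=(w,0,\dots,0)$.*

*(a) If $w\in\mathrm{TQBF}$, there is a martingale $Z_N=z_w,Z_{N-1},\dots,Z_1$ with $Z_t\in S_t\cap\{-1,0,1\}^k$.*

*(b) If $w\notin\mathrm{TQBF}$, then $U_N(z_w)\geqslant1/2$.*

### B.1 Proof of Lemma B.1

**Step 1: the game.** TQBF has a polynomial-time interactive proof with public coins, perfect completeness and soundness error at most $1/2$ ([Shamir, 1992]; see [Arora and Barak, 2009, Chapter 8]). Let the prover finish by announcing the values of all gates in the verifier's decision circuit, and insert dummy moves where needed.

We obtain, in polynomial time, a 3-CNF formula in the signs $w,p_1,c_1,\dots,p_q,c_q$ and the following game. In round $i$, the prover chooses $p_i$ and then sees a fair sign $c_i$. The prover wins if the formula is satisfied. The optimal winning probability is $1$ if $w\in\mathrm{TQBF}$ and at most $1/2$ otherwise.

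**Step 2: the tests.** We use $\ell$ coordinates for $w$ and three coordinates $p_i',p_i'',c_i$ for each round. The product $p_i'p_i''$ represents $p_i$. After the trivial test $S_N$, each round $i$ contributes two consecutive tests:

$$
\{p_i',p_i''\in\{\pm1\},\ c_i=0\},\qquad\text{then}\qquad\{c_i\in\{\pm1\}\}.
$$

After all rounds, each clause contributes one test. It requires all coordinates involved in the clause, at most six, to be signs that satisfy the clause. The last test is $S_1=\mathbb R^k$.

**Step 3: completeness.** Follow a winning strategy. At the first test of round $i$, let $p_i'$ be a fresh fair sign and put $p_i''=p_ip_i'$. Both have conditional mean zero. At the second test, let $c_i$ be a fresh fair sign. Change nothing else. This process is the martingale required in (a).

**Step 4: soundness.** Let $w\notin\mathrm{TQBF}$. Consider any finitely valued process with $Z_N=z_w$ and $Z_t\in S_t$. Put

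$$
D_t=\mathbb E[Z_{t-1}\,|\,Z_N,\dots,Z_t]-Z_t,\qquad \eta=\sum_{t=2}^N\mathbb E\|D_t\|_1 .
$$

Nearly optimal laws in (9) generate such a process with $\eta$ arbitrarily close to $U_N(z_w)$. It suffices to prove $\eta\geqslant1/2$.

Record each coordinate at the first time when it is required to be a sign. For the coordinates of $w$, this is time $N$. If $t>s$ are consecutive times at which coordinate $j$ is required to be a sign, then

$$
\mathbb P(Z_{s,j}\neq Z_{t,j})=\tfrac12\,\mathbb E\big[Z_{t,j}(Z_{t,j}-Z_{s,j})\big]\leqslant\tfrac12\sum_{s<u\leqslant t}\mathbb E|D_{u,j}| .
$$

Hence, with probability at least $1-\eta/2$, all clause tests read the recorded values. On this event, the recorded transcript satisfies the formula.

Now follow the optimal winning probability of the game, given the part of the transcript recorded so far. It starts at no more than $1/2$ and cannot increase when $p_i$ is recorded. Just before $c_i$ is recorded, that coordinate equals zero. The conditional mean of the recorded sign is therefore the corresponding coordinate $D_{t,j}$ of the drift. At this step, the expected winning probability increases by at most $\mathbb E|D_{t,j}|/2$.

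So the recorded transcript satisfies the formula with probability at most $1/2+\eta/2$. The two bounds give $\eta\geqslant1/2$. □

### B.2 Proof of Proposition 2

**Step 1: construction.** Take the tests from Lemma B.1, and let $J\leqslant64N$ be their total number of flats. Put $d=k+2$. Let $K_0(\ell)$ exceed $d$, $N$ and a large absolute constant. Define

$$
R=K^{11},\quad A=K^{24},\quad \Delta=K^{28},\quad L=K^{60},\qquad r_1=K,\quad r_t=tK^{10}\ \ (2\leqslant t\leqslant N).
$$

Note that $r_t\leqslant R$. For each $t$ and each flat $\{z_I=v\}$ of $S_t$, introduce a component of *level $t$* with independent coordinates:

- the first coordinate, denoted by $\omega$, has law $\mathcal N(Lr_t,L^2)$;
- the second coordinate, the clock, has law $\mathcal N((t-1)\Delta,1)$;
- among the last $k$ coordinates, the $i$-th has law $\mathcal N(Av_i,1)$ if $i\in I$, and $\mathcal N(0,A^2)$ otherwise.

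Add $9J$ copies of $\mathcal N(0,I_d)$, and let $\rho$ be the mixture of all $10J$ components with equal weights. Its size is at most $K^{71}$, and $\rho\geqslant0.9\gamma$. The role of $\omega$ is to give level $t$ an effective weight of about $e^{-r_t^2/2}$ near the hyperplane $\omega=0$. Set

$$
y_w=\big(0,(N-1)\Delta,Az_w\big),\qquad \Gamma_0=\Delta\sum_{t=2}^Nr_t,\qquad \Gamma=\Gamma_0+K^{26}/4,
$$

$$
\Omega_t=\big\{(\omega,(t-1)\Delta,Az):\ |\omega|\leqslant3RL,\ z\in S_t,\ \|z\|\leqslant3R\big\},\qquad \Omega=\bigcup_t\Omega_t .
$$

Then $0\in\Omega_1$, $y_w\in\Omega_N$ and $\operatorname{diam}\Omega\leqslant K^{72}$.

**Step 2: approximate subgradients.** Every point of the $3R$-neighbourhood of $\Omega$ is at Mahalanobis distance at most $CR$ from some component. Thus $e^{-CR^2}\leqslant\rho\leqslant1$ there. A unit ball has volume at least $d^{-d}$, so every unit ball in this neighbourhood has $\rho'$-mass at least $e^{-CR^2}$.

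By (4) and Jensen's inequality, $\int e^{\|\nabla g\|^2/4}\mathrm d\rho'\leqslant2^{d/2}$. Lemma C.1(a) shows that $g$ is $CR$-Lipschitz on $\mathsf B(\bar y,2R)$ for every $\bar y\in\Omega$. This proves (6).

Next,

$$
f(x)+g(\bar y)\geqslant\langle x,\bar y\rangle-CK^{23}\qquad\text{for all }\|x\|\leqslant2R,\ \bar y\in\Omega. \tag{11}
$$

For $\beta=\infty$, this is Young's inequality. For finite $\beta$, restricting the normalization of the pair to a unit ball gives

$$
1\geqslant\rho'\big(\mathsf B(\bar y,1)\big)\,e^{\beta(\langle x,\bar y\rangle-f(x)-g(\bar y)-CR)},
$$

and (11) follows from $\beta\geqslant1/K$.

Call $(x,y)$ *good* if $\|x\|\leqslant2R$ and $f(x)+g(y)\leqslant\langle x,y\rangle+K^{23}$. Under the coupling of the pair, the first condition fails with probability at most $2^{d/2}e^{-R^2}$. The second fails with probability at most $e^{-R^2}$ by (3), and with probability zero if $\beta=\infty$. Therefore

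$$
\gamma(E)+\rho(F)>1+e^{-0.9R^2}\quad\Longrightarrow\quad E\times F\text{ contains a good pair}. \tag{12}
$$

Say that $x$ *touches* $\bar y\in\Omega$ if $(x,y)$ is good for some $y\in\mathsf B(\bar y,2R)$. By the Lipschitz bound, this implies

$$
f(x)+g(\bar y)\leqslant\langle x,\bar y\rangle+CK^{23}. \tag{13}
$$

Combining (11) and (13), we see that whenever $x$ touches $\bar y$,

$$
g(\bar y')\geqslant g(\bar y)+\langle x,\bar y'-\bar y\rangle-CK^{23}\qquad\text{for all }\bar y'\in\Omega. \tag{14}
$$

**Step 3: points of level $t$ are touched by short vectors.** Let $z\in S_t\cap[-1,1]^k$ and $\bar y=(0,(t-1)\Delta,Az)$. The component whose flat contains $z$ gives

$$
\rho\big(\mathsf B(\bar y,1)\big)\geqslant e^{-r_t^2/2-CK\log K}.
$$

The Chernoff bound $\gamma(\|x\|^2>u)\leqslant(eu/d)^{d/2}e^{-u/2}$, valid for $u\geqslant d$, gives

$$
\gamma\big(\|x\|^2>r_t^2+K^2\big)\leqslant e^{-r_t^2/2-K^2/4}.
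$$

By (12), the point $\bar y$ is touched by some $x$ with $\|x\|^2\leqslant r_t^2+K^2$. This applies to $0$ and $y_w$, so (11) and (13) prove (7).

**Step 4: true formulas.** Let $w\in\mathrm{TQBF}$, take the martingale from Lemma B.1(a), and put $\bar Y_t=(0,(t-1)\Delta,AZ_t)$. For $t\geqslant2$, the conditional mean of $\bar Y_{t-1}-\bar Y_t$ has norm $\Delta$. Apply (14) with the vector from Step 3 and take expectations. Since $\sqrt{r_t^2+K^2}\leqslant r_t+K^{-8}$,

$$
\mathbb Eg(\bar Y_t)\leqslant\mathbb Eg(\bar Y_{t-1})+(r_t+K^{-8})\Delta+CK^{23}.
$$

For $t=1$, inequality (14) with $\bar y'=0$ gives $g(\bar Y_1)\leqslant g(0)+2K\cdot A\sqrt K+CK^{23}$. Summing up,

$$
g(y_w)-g(0)\leqslant\Gamma_0+CK^{25.5}\leqslant\Gamma-K^{25}.
$$

**Step 5: short vectors touch lower levels.** Let $1\leqslant t\leqslant N$, and let $x_0$ have zero first coordinate and satisfy $\|x_0\|^2\leqslant r_t^2-K^2$. We claim that some $x\in E=\mathsf B(x_0,K^{-80})$ touches a point of $\{0\}\cup\Omega_1\cup\dots\cup\Omega_{t-1}$.

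Let $F$ be the $2R$-neighbourhood of

$$
\{0\}\cup\Omega_1\cup\dots\cup\Omega_{t-1}\cup\{\bar y\in\Omega:\omega>K^{48}\}. \tag{15}
$$

Consider a sample from a component of level $s$, at Mahalanobis distance less than $2R$ from its mean. Replacing the clock and the pinned coordinates by their means moves it by less than $2R$ to a point of $\Omega_s$. Such a sample can miss $F$ only if $s\geqslant t$ and $\omega\leqslant K^{48}$. Samples from the copies of $\mathcal N(0,I_d)$ with norm less than $2R$ belong to $F$. Hence

$$
\rho(F^c)\leqslant2^{d/2}e^{-R^2}+e^{-(r_t-K^{-12})^2/2}\leqslant4e^{-r_t^2/2}.
$$

On the other hand,

$$
\gamma(E)\geqslant e^{-\|x_0\|^2/2-CK\log K}\geqslant e^{-r_t^2/2+K^2/4}.
$$

By (12), some $x\in E$ touches a point $\bar y$ of the set (15).

It remains to exclude the case where $\bar y$ has $\omega>K^{48}$. We have $\gamma(x_1\geqslant1)>0.15$ and $\rho(\mathsf B(0,2R))>0.89$. By (12), the origin is touched by some $x^+$ with $x_1^+\geqslant1$. Adding the inequalities (14) for $x$ and $x^+$ gives

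$$
\langle x^+-x,\bar y\rangle\leqslant CK^{23}.
$$

The last $d-1$ coordinates of $\bar y$ have norm at most $4K^{35}$. Also $\|x^+-x\|\leqslant4R$ and $x_1^+-x_1\geqslant1/2$. Thus $\omega\leqslant CK^{46}<K^{48}$, which proves the claim.

**Step 6: false formulas.** Put $\tilde r_j=r_j-K^{-5}$ and

$$
G_t(z)=\Delta\sum_{j=2}^t\tilde r_j+K^{26}U_t(z).
$$

We show by induction that, for an absolute constant $C_1$ and all $\bar y=(\omega,(t-1)\Delta,Az)\in\Omega_t$,

$$
g(\bar y)-g(0)\geqslant G_t(z)-C_1tK^{23}. \tag{16}
$$

When we apply (14) to a vector $x$ from Step 5, we may replace $x$ by $x_0$, because $K^{-80}\operatorname{diam}\Omega\leqslant1$. For $t=1$, take $x_0=0$. The touched point is the origin, and (16) follows since $G_1=0$.

Let $t\geqslant2$. Choose a subgradient $\zeta$ of $U_t$ at $z$, and set $x_0=(0,\tilde r_t,K^2\zeta)$. Then

$$
\|x_0\|^2\leqslant r_t^2-4K^5+1+K^5\leqslant r_t^2-K^2 .
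$$

Step 5 provides a touched point $(\omega',(s-1)\Delta,Az')\in\Omega_s$ with $1\leqslant s<t$; recall that $0\in\Omega_1$. By (14) and the induction hypothesis,

$$
g(\bar y)-g(0)\geqslant G_s(z')+(t-s)\Delta\tilde r_t+K^{26}\langle\zeta,z-z'\rangle-C_1(s+1)K^{23}.
$$

Convexity gives $\langle\zeta,z-z'\rangle\geqslant U_t(z)-U_t(z')$. So (16) holds provided that

$$
\Delta\sum_{j=s+1}^t(r_t-r_j)+K^{26}\big(U_s(z')-U_t(z')\big)\geqslant0 .
$$

If $s=t-1$, this follows from (10), because $z'\in S_{t-1}$. If $s\leqslant t-2$, the first term is at least $\Delta K^{10}=K^{38}$. By (10), the second is at least $-K^{26}(3R\sqrt K+12K)\geqslant-CK^{37.5}$. This completes the induction.

For $w\notin\mathrm{TQBF}$, inequality (16) and Lemma B.1(b) give

$$
g(y_w)-g(0)\geqslant\Gamma_0+K^{26}/2-CK^{24}\geqslant\Gamma+K^{25}. \qquad\square
$$

## C Auxiliary results

**Lemma C.1.** *(a) Let $h$ be a finite convex function on $\mathbb R^d$, and let $\mu$ be a probability density with $\int e^{\|\nabla h\|^2/v^2}\mathrm d\mu\leqslant e^d$. Then every subgradient $\xi$ of $h$ at $y$ satisfies*

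$$
\|\xi\|^2\leqslant9v^2\Big(d+\sup_{\|y'-y\|\leqslant2}\log\frac1{\mu(\mathsf B(y',1))}\Big).
$$

*(b) Let $\rho$ be a mixture of size at most $m$, and let $(f,g)$ be its $\beta$-pair, $\beta\in(0,\infty]$. Then $\nabla\log\rho(u)$ and all subgradients of $f$ and $g$ at $u$ have norm at most $m^C(1+\|u\|)$. Moreover, $|\log\rho(u)|\leqslant m^C(1+\|u\|^2)$ and $\mathbb E_\rho e^{\|Y\|^2/(8m^2)}\leqslant e^d$.*

**Lemma C.2.** *Grant Assumptions 1 and 2. For $u=(x,y)$,*

$$
\|\nabla\log\pi^*(u)\|\leqslant m^C(1+\|u\|),\qquad |\log\pi^*(u)|\leqslant m^C(1+\|u\|^2).
$$

*For rational $u$, the value $\log\pi^*(u)$ can be computed with error $2^{-p}$ in space polynomial in $m$, $p$, $\|u\|$ and the length of the input.*

### C.1 Proof of Lemma C.1

(a) Assume $\xi\neq0$, and let $y'=y+2\xi/\|\xi\|$. By monotonicity of subgradients, almost every $u\in\mathsf B(y',1)$ satisfies

$$
3\|\nabla h(u)\|\geqslant\langle\nabla h(u),u-y\rangle\geqslant\langle\xi,u-y\rangle\geqslant\|\xi\| .
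$$

Hence $\mu(\mathsf B(y',1))\,e^{\|\xi\|^2/(9v^2)}\leqslant e^d$.

(b) All standard deviations are at least one, so $\rho\leqslant1$. The heaviest component gives the lower bound on $\log\rho$. The gradient of $\log\rho$ is a convex combination of the scores of the components, each of norm at most $\|u\|+m\sqrt d$.

A sample from any component satisfies $\|Y\|^2\leqslant2m^2(d+\|Z\|^2)$ with $Z\sim\gamma$. Together with $\mathbb Ee^{\|Z\|^2/4}=2^{d/2}$, this gives the exponential moment. By (4) and Jensen's inequality, part (a) applies to $(g,\rho)$ with $v^2=4$ and to $(f,\gamma)$ with $v^2=8m^2$. □

### C.2 Proof of Lemma C.2

**Step 1: reduction to total variation.** The gradient bound follows from (3) and Lemma C.1. The density $\pi^*$ gives mass at most one to the unit ball, and mass at least $1/2$ to a ball of radius $m^C$. With the gradient bound, this yields $|\log\pi^*(0)|\leqslant m^C$, and hence the quadratic bound.

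It follows that $\log\pi^*(u)$ is determined, with error $2^{-p-1}$, by the mass of a small cube around $u$. This mass is at least $2^{-\mathrm{poly}}$. It is thus enough to compute in polynomial space the masses of cubes under a law within total variation distance $2^{-P}$ of $\pi^*$, for any prescribed polynomial $P$.

**Step 2: a transport inequality.** Let $Q=[-B,B]^d$, let $\bar\rho$ be $\rho$ conditioned on $Q$, and let $\bar\pi$ be the Schrödinger coupling of $\gamma$ and $\bar\rho$. Put $\Lambda=\beta^2dB^2$. For a bounded function $h$ on $Q$, let $\pi_h$ have first marginal $\gamma$ and conditional densities

$$
\pi_h(y\,|\,x)\propto e^{\beta\langle x,y\rangle+h(y)}\bar\rho(y).
$$

The Hessian in $x$ of the logarithm of the normalizing constant is at most $\Lambda I_d$. Therefore

$$
\mathsf{KL}\big(\pi_h(\cdot\,|\,x'),\pi_h(\cdot\,|\,x)\big)\leqslant\Lambda\|x-x'\|^2/2. \tag{17}
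$$

We claim that every law $\mu$ with $\int\pi_h(\cdot\,|\,x)\,\mu(\mathrm dx)=\bar\rho$ satisfies

$$
\mathsf{KL}(\bar\pi,\pi_h)\leqslant\Lambda\,\mathsf{KL}(\mu,\gamma). \tag{18}
$$

Indeed, on couplings of $\gamma$ and $\bar\rho$, the functional $\mathsf{KL}(\cdot,\pi_h)$ differs from the Schrödinger objective by a constant. So $\bar\pi$ minimizes it. Couple $X\sim\gamma$ and $X'\sim\mu$ optimally, and draw $Y\sim\pi_h(\cdot\,|\,X')$. The law of $(X,Y)$ is a competitor. By convexity and (17), its divergence from $\pi_h$ is at most $\Lambda W_2^2(\gamma,\mu)/2$. The inequality $W_2^2(\gamma,\mu)\leqslant2\,\mathsf{KL}(\mu,\gamma)$ of Talagrand [1996] proves (18).

**Step 3: truncation.** Let $\varepsilon=\rho(Q^c)\leqslant e^{d-B^2/(8m^2)}$ and $h=-\beta g$. The law $\pi^*$ conditioned on $Y\in Q$ has conditionals $\pi_h(\cdot\,|\,x)$, second marginal $\bar\rho$, and first marginal at most $\gamma/(1-\varepsilon)$. By (18),

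$$
\mathsf{KL}(\bar\pi,\pi_h)\leqslant-\Lambda\log(1-\varepsilon).
$$

Also $\mathsf{TV}(\pi_h,\pi^*)=\varepsilon$. By Pinsker's inequality, a polynomial $B$ ensures $\mathsf{TV}(\bar\pi,\pi^*)\leqslant2^{-P-1}$.

**Step 4: Sinkhorn iterations.** Put $h_0=0$ and $h_{j+1}=h_j+\log(\bar\rho/\rho_j)$, where $\rho_j$ is the second marginal of $\pi_{h_j}$. The law $\pi_{h_j}(x,y)\bar\rho(y)/\rho_j(y)$ has second marginal $\bar\rho$ and conditionals $\pi_{h_{j+1}}(\cdot\,|\,x)$. By data processing, its first marginal $\mu_j$ satisfies $\mathsf{KL}(\mu_j,\gamma)\leqslant\mathsf{KL}(\bar\rho,\rho_j)$.

Let $a_j=\mathsf{KL}(\bar\pi,\pi_{h_j})$. Since $\pi_{h_{j+1}}/\pi_{h_j}=(\gamma/\mu_j)(x)\,(\bar\rho/\rho_j)(y)$, we have

$$
a_j-a_{j+1}=\mathsf{KL}(\bar\rho,\rho_j)+\mathsf{KL}(\gamma,\mu_j).
$$

Hence (18) gives $a_{j+1}\leqslant\Lambda(a_j-a_{j+1})$. Comparison with $\gamma\otimes\bar\rho$ and (17) with $x'=0$ give $a_0\leqslant\Lambda d/2$. Thus

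$$
a_j\leqslant\frac{\Lambda d}2\Big(\frac\Lambda{1+\Lambda}\Big)^j,
$$

and polynomially many iterations ensure $\mathsf{TV}(\pi_{h_j},\bar\pi)\leqslant2^{-P-1}$.

**Step 5: recursive evaluation.** The iteration can be written as

$$
\varphi_j(x)=\log\int_Qe^{\beta\langle x,y\rangle+h_j(y)}\bar\rho(y)\,\mathrm dy,\qquad h_{j+1}(y)=-\log\int e^{\beta\langle x,y\rangle-\varphi_j(x)}\gamma(x)\,\mathrm dx .
$$

The function $\varphi_j$ is $\sqrt\Lambda$-Lipschitz. For $y\in Q$, the exponent in the second integral is therefore $2\sqrt\Lambda$-Lipschitz in $x$. So this integral can be truncated to a cube of polynomial size with exponentially small relative error. Gaussian integration by parts shows that $h_{j+1}$ is $2\beta\sqrt\Lambda$-Lipschitz on $Q$. The suprema of $|h_j|$ grow by at most a polynomial amount per iteration.

All integrands thus have logarithms with polynomial bounds and polynomial Lipschitz constants on the relevant cubes. Riemann sums with exponentially small mesh have exponentially small relative error. Both updates are nonexpansive in the supremum norm, so the errors of successive iterations add up.

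Evaluate each sum one term at a time, recomputing the previous function whenever it is needed. The recursion has polynomial depth, and each call stores one grid point and one partial sum. One more Riemann sum gives the mass of a cube under $\pi_{h_j}$. The total space is polynomial. □
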